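# A Short Proof of Linear Regret in the Multiplayer Adversarial Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $M\ge2$ players, each with $K\ge2$ arms, repeatedly chooses a joint action without communicating. The main theorem of *The Learnability of the Multiplayer Adversarial Bandit Problem* says that an adaptive adversary can force $\Omega(T)$ regret when the players randomize independently. We prove it with one loss function and two identities: every strategy has expected loss $1/2$ per round, and the losses of $K$ fixed joint actions sum to $1/2$. The proof needs no case analysis, optimization, or reduction to a smaller game. It also improves the lower bound from $T/4$ to $(1-1/K)T/2$. Separately, we verify that paper's guarantee for sequential play with common losses, and show that its guarantee for noisy losses is false as stated.

## 1 Introduction

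A single learner who sees the losses of $N$ actions can achieve regret $O(\sqrt{T\log N})$ with the Hedge algorithm of Freund & Schapire (1997), even against an adaptive adversary. A team would like to run Hedge on its $K^M$ joint actions, but sampling from Hedge's distribution generally requires correlated choices.

*The Learnability of the Multiplayer Adversarial Bandit Problem*, cited below as LMAB, shows that no strategy with independent choices can succeed. We take this impossibility result, the Generalized Skull Adversary Theorem (LMAB, Theorem 2), as its main theorem. The original proof begins with two players and two arms. It compares two joint probabilities, selects one of two loss tables, and bounds a bilinear polynomial on the region where that table is used. A second construction embeds this game in the general one.

Earlier, Bubeck et al. (2020) proved a linear lower bound in the collision model, using a case distinction on whether some player strongly favors one arm. In both proofs the adversary searches for a weakness in the current strategy. We instead make all strategies equally costly, so that their loss never has to be estimated. Appendix A discusses further related work.

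**Our contribution** We charge the team for disagreement between players 1 and 2, and add a charge whose mean is their probability of agreement. The two charges always sum to one in expectation. Correcting agreement for chance is an old idea: it underlies the coefficient of Cohen (1960), and Dasgupta & Ghosh (2013) use it to give blind reports zero expected reward in crowdsourcing. Our contribution is to use it as an adversarial loss, which proves the theorem for all $M$ and $K$ at once.

Section 3 contains the whole proof and relies on no cited result. Section 4 is independent of it and addresses the two remaining theorems of LMAB.

## 2 Preliminary

**Simultaneous Play with Full Information.** The joint action space is $\mathcal A=[K]^M$. Given the history $\mathcal H_{t-1}$, the strategy of player $m$ specifies a distribution $p_{t,m}$ on $[K]$. Round $t=1,\dots,T$ runs as follows.

1. The adversary, who knows these distributions, chooses $\ell_t:\mathcal A\to[0,1]$.
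2. The players draw $a_{t,m}\sim p_{t,m}$, independently given $\mathcal H_{t-1}$, to form $\mathbf a_t$.
3. The team pays $\ell_t(\mathbf a_t)$, and $\ell_t$ is revealed.

The independence of the draws and the adversary's knowledge of the distributions are both hypotheses of LMAB (Theorem 2 and Remark 3). The adversary does not see the current draws.

**Regret.** Write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given $\mathcal H_{t-1}$. As in equation (2) of LMAB, let

$$
R_T=\sum_{t=1}^T\mathbb E_t[\ell_t(\mathbf a_t)]-\min_{\mathbf a\in\mathcal A}\sum_{t=1}^T\ell_t(\mathbf a).
$$

By the tower rule, $\mathbb E[R_T]$ is also the expectation of the realized regret, in which $\ell_t(\mathbf a_t)$ replaces its conditional mean.

## 3 Linear Regret under Simultaneous Action Selection

The idea is visible with two players and two arms. If player 2 picks arm 1 with probability $q$, the adversary uses the following losses.

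| (P1, P2) | $j=1$ | $j=2$ |
|---|---|---|
| $i=1$ | $q/2$ | $(1+q)/2$ |
| $i=2$ | $(2-q)/2$ | $(1-q)/2$ |

Each row has mean $1/2$ under player 2's distribution, while the two diagonal entries average $1/4$. The general case is no harder.

**Theorem 1 (Linear Regret Theorem)** *Let $M,K\ge2$ and $T\ge1$. There is an adaptive adversary against which all independently randomizing strategies satisfy, on every run,*

$$
R_T\ \ge\ \frac T2-\frac{T}{2K}\ \ge\ \frac T4 .
$$

**Proof:** The adversary plays

$$
\ell_t(\mathbf a)=\frac{\mathbf 1(a_1\ne a_2)+p_{t,2}(a_1)}{2}\in[0,1]. \tag{1}
$$

By independence, $\mathbb E_t[p_{t,2}(a_{t,1})]=\sum_k p_{t,1}(k)\,p_{t,2}(k)=\mathbb P_t(a_{t,1}=a_{t,2})$. Hence

$$
\mathbb E_t[\ell_t(\mathbf a_t)]=\frac{\mathbb P_t(a_{t,1}\ne a_{t,2})+\mathbb P_t(a_{t,1}=a_{t,2})}{2}=\frac12 . \tag{2}
$$

The $K$ diagonal actions together lose the same amount:

$$
\sum_{k=1}^K\ell_t(k,\dots,k)=\sum_{k=1}^K\frac{p_{t,2}(k)}2=\frac12 . \tag{3}
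$$

Summing over $t$, the team's expected losses total $T/2$, while some diagonal action has total loss at most $T/(2K)$. $\square$

**Remark 2** *The adversary needs only player 2's distribution, and only players 1 and 2 need be independent. Unequal action sets $[K_m]$ are also covered. Set $p_{t,2}(k)=0$ for $k>K_2$, and compare with the actions $(k,k,1,\dots,1)$ for $k\le K:=\min(K_1,K_2)$. Then (2) is unchanged and the sum in (3) is at most $1/2$.*

## 4 Sequential Action Selection

LMAB also lets the players move in order, each seeing the earlier moves of the round. Its algorithms `mHedge-A` and `mHedge-B` follow the same rule. Player $i$ gives each joint action the weight $\exp(-\eta L^{(i)}_{t-1}(\mathbf a))$, where $L^{(i)}_{t-1}$ is the cumulative loss that this player has observed. The player then picks arm $k$ with probability proportional to the total weight of the joint actions beginning with $(a_{t,1},\dots,a_{t,i-1},k)$. The learning rate is $\eta=\sqrt{M\log K/T}$.

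### 4.1 Problem A: Common Losses

Here every player observes the true cumulative loss $L_t=\sum_{s\le t}\ell_s$. The next statement implies Theorem 4 of LMAB. Its proof is LMAB's reduction followed by the standard analysis of Hedge, and we claim no novelty for it. The lower bound is used in Section 4.2.

**Proposition 3** *`mHedge-A` samples from Hedge's distribution on $\mathcal A$, and $0\le R_T\le\frac32\sqrt{TM\log K}$.*

**Proof:** Let $W_t=\sum_{\mathbf a}e^{-\eta L_t(\mathbf a)}$. The product of the players' conditional probabilities telescopes to $e^{-\eta L_{t-1}(\mathbf a)}/W_{t-1}$, which is Hedge's distribution. Thus $W_t/W_{t-1}=\mathbb E_t[e^{-\eta\ell_t(\mathbf a_t)}]$.

Put $H=\sum_t\mathbb E_t[\ell_t(\mathbf a_t)]$ and $L^*=\min_{\mathbf a}L_T(\mathbf a)$. Jensen's inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$
-\eta H\le\log(W_T/W_0)\le-\eta H+\eta^2T/2 .
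$$

Since $W_0=K^M$, we also have

$$
-\eta L^*-M\log K\le\log(W_T/W_0)\le-\eta L^* .
$$

Therefore $0\le H-L^*\le M\log K/\eta+\eta T/2$. $\square$

### 4.2 Problem B: Privately Perturbed Losses

Now each player observes $\ell_t$ plus noise. The noise is centered, 1-sub-Gaussian, and independent across players, rounds and coordinates. Theorem 8 of LMAB asserts that `mHedge-B` has expected regret at most $4M^2\log K\sqrt{2T\log T}+1$.

The argument given there bounds each action probability by a multiple of Hedge's, and then applies the same factor to the regret. Such a comparison only bounds the total loss by that multiple of Hedge's total loss. The following example shows that the statement itself fails.

**Proposition 4** *Let $M=K=2$. Give player 1 zero noise and player 2 independent standard Gaussian noise, both of which are centered and 1-sub-Gaussian. There is a constant $c>0$ such that, for every sufficiently large $T$, some fixed loss sequence gives `mHedge-B` expected regret at least $cT$.*

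**Proof:** Let $n=\lceil1/\eta\rceil$ and $U=\eta n$. Repeat the following cycle $\lfloor T/(3n)\rfloor$ times.

1. For $n$ rounds, give loss 1 to $(1,2)$.
2. For $n$ rounds, give loss 1 to $(1,1)$.
3. For $n$ rounds, give loss 1 to both $(2,1)$ and $(2,2)$.

All other losses, including those in leftover rounds, are zero. The four true cumulative losses are equal at the start of each cycle. Noiseless Hedge has nonnegative regret by Proposition 3, so it suffices to show that the team's expected loss exceeds Hedge's by $\Omega(T)$.

Player 1 has exactly Hedge's marginal distribution. For round $t$, put

$$
u=\eta\big(L_{t-1}(1,2)-L_{t-1}(1,1)\big),\qquad v=2\eta^2(t-1),\qquad \sigma(x)=\frac1{1+e^{-x}} .
$$

Given that player 1 picks arm 1, Hedge picks $(1,1)$ with probability $\sigma(u)$. The team does so with probability $\mathbb E\,\sigma(u+\sqrt v Z)$, where $Z$ is standard Gaussian. The difference

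$$
d(u,v)=\sigma(u)-\mathbb E\,\sigma(u+\sqrt vZ)
$$

is continuous on $[0,\infty)^2$. It is positive for $u,v>0$, because $Z$ is symmetric and

$$
\sigma(u+x)+\sigma(u-x)=1+\frac{\sinh u}{\cosh u+\cosh x}
$$

has its unique maximum at $x=0$.

Let $f(w)=w/(w+2)$. We list the true weights, up to a common factor, in the order $(1,1),(1,2),(2,1),(2,2)$.

- In phase 1, $u$ runs through $0,\eta,\dots,U-\eta$ and the weights are $(1,e^{-u},1,1)$. The team's excess loss over Hedge in each round is $f(1+e^{-u})\,d(u,v)$.
- In phase 2, $u$ runs through $U,U-\eta,\dots,\eta$ and the weights are $(e^{u-U},e^{-U},1,1)$. The excess is $-f\big(e^{u-U}(1+e^{-u})\big)\,d(u,v)$.
- In phase 3, the loss depends only on player 1's arm, so the excess is zero.

As $T\to\infty$, we have $U\to1$. Moreover, $v$ stays in $[0,4\log2]$ and varies by at most $6n\eta^2\to0$ within a cycle. By uniform continuity, a cycle starting at variance $v$ has total excess $n(D(v)+o(1))$, uniformly in $v$, where

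$$
D(v)=\int_0^1\Big[f(1+e^{-u})-f\big(e^{u-1}(1+e^{-u})\big)\Big]\,d(u,v)\,du .
$$

The function $D$ is continuous, and it is positive for $v>0$ because $f$ is strictly increasing. The starting variances form an equally spaced grid in $[0,4\log2]$ with mesh tending to zero. The total excess divided by $T$ therefore converges to

$$
\frac13\int_0^1D(4s\log2)\,ds>0. \qquad\square
$$

## 5 Conclusions

Linear regret for simultaneous play follows from identities (2) and (3). Under the loss (1), an independently randomizing team pays as much in expectation as all $K$ diagonal actions combined.

**Practical implications.** An attacker does not need to model the whole team. One member's action probabilities suffice, provided that a second member randomizes independently of that one.

**Limitations and future work.** We do not claim that the constant in Theorem 1 is optimal. Independence cannot be dropped, since players who share random bits hidden from the adversary can run Hedge jointly. Proposition 4 concerns only `mHedge-B` at its stated learning rate, and does not determine the best regret achievable in Problem B.

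## A Additional Related Works

Independently randomizing teams in one-shot games were studied by von Stengel & Koller (1997). Basilico et al. (2016) showed that correlation can multiply such a team's value by $K^{M-1}$. The matching games of that literature suggest another route to linear regret. The adversary rewards only the least likely diagonal action, whose probability is at most $K^{-M}$ by the AM–GM inequality, and the comparator is the action rewarded most often. Like the proof in LMAB, that route selects a minimizer and then bounds its probability over all product distributions. Identity (2) removes both steps.

Adaptive adversaries also defeat independent learners in other models. The collision bound of Bubeck et al. (2020, Proposition 1 of the arXiv version) concerns two players and three arms. Ananthakrishnan et al. (2026, Lemma B.1) give a linear lower bound for assistance games.

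The method behind Proposition 4, driving a learner around a closed loop that costs a fixed amount per round, is also known. Barakat et al. (2026) and Soleymani et al. (2026) use it against online gradient descent, the latter crediting a construction of Ahunbay. We apply it to the mismatch between one player's marginal distribution and the next player's noisy conditional distribution.
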